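\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\textbf{Optimal Regret Rates for Policy Choice in Time Series under Functional Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

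\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast a treatment rule can be learned from one nonstationary time series. For a policy class of VC dimension $v$, the available regret bound for Time-series Empirical Welfare Maximization (T-EWM) is of order $(v\log T)^2/\sqrt T$ or $(v\log T)^3/\sqrt T$, depending on a tail condition on the functional dependence measure. We obtain the rate $\sqrt{v/T}$ for every VC class when this measure is taken in total variation and is summable in $L_2$, and we show that no rule does better. No tail, Markov, mixing, or bracketing condition is needed. Under the original dependence condition, with polynomially bounded conditional densities, we halve the two exponents and prove that the resulting rates are minimax optimal.
\end{abstract}

\section{Introduction}

A planner who sets policy for a whole economy usually has a single history to learn from. With $n$ independent observations, the welfare lost by estimating a treatment rule is well understood. In the framework of Manski (2004), Kitagawa and Tetenov (2018) show that maximizing empirical welfare over a class of VC dimension $v$ gives regret of order $\sqrt{v/n}$, and that this order is minimax. This paper asks how much more is lost when the observations come from one dependent series.

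Kitagawa, Wang, and Xu (2022; KWX hereafter) propose Time-series Empirical Welfare Maximization (T-EWM) for this problem. Let $n=T-1$ be the sample size. Their main result, Theorem 3.4, bounds expected regret by a multiple of
\begin{equation}\label{kwx}
\sqrt{\frac vn}+\Phi_\alpha\frac{(v\log T)^{1+2\alpha}}{\sqrt n},\qquad \alpha\in\{1/2,1\},
\end{equation}
when their entropy indices are of order $v$. Here $\Phi_\alpha$ is a sub-Gaussian or sub-exponential norm of the cumulative effect of past shocks on the predicted welfare of a fixed policy. The theorem also assumes a Markov structure and high-level conditions on empirical distances between policies.

We improve on \eqref{kwx} in two ways. First, we measure the effect of a shock on the predictive distribution in total variation. Let $\Theta_1\le\Theta_2$ be the sums over lags of the $L_1$ and $L_2$ norms of this effect, and let $\kappa$ be the overlap constant. Theorem \ref{thm:regret} bounds the regret of T-EWM by a multiple of
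\begin{equation}\label{new}
\left(\sqrt{\frac{1+\Theta_1}{\kappa}}+\Theta_2\right)\sqrt{\frac vn}.
\end{equation}
The logarithm is gone, and $v^2$ or $v^3$ becomes $\sqrt v$. The Markov, tail, and high-level conditions are all dropped. For fixed $\kappa$, Theorem \ref{thm:lower} shows that \eqref{new} is minimax optimal jointly in $(v,n,\Theta_2)$, for every VC class. Our dependence condition asks less than that of KWX in using only two moments, and more in placing the supremum over sets inside the norm.

Second, we determine what can be achieved with $\Phi_\alpha$ itself. If the policy variable has polynomially bounded conditional densities, the exponent $1+2\alpha$ in \eqref{kwx} can be replaced by $1/2+\alpha$. No rule improves on the new power of either $v$ or $\log T$. If the density restriction is simply removed, no rule is uniformly consistent, even for threshold policies. A condition beyond a bound on $\Phi_\alpha$ is therefore necessary for the rate $\sqrt{v/n}$.

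The main obstacle to \eqref{new} is that martingale averages need not converge uniformly over a VC class (Rakhlin, Sridharan, and Tewari, 2015). An adapted sequence can place many observations in a set that is identified only in hindsight. We bound the number of such observations by splitting the dates into nested random groups and integrating out the shocks within each group. This argument, Proposition \ref{prop:ratio}, is our main technical contribution.

Empirical processes of mixing sequences are studied by Yu (1994), Rio (1998), and Deb and Mukherjee (2024), among others. Our condition allows processes that are not even strongly mixing. Chen, Liang, and Wang (2026) obtain the sharp VC rate under Dobrushin's condition, which requires worst-case influences to sum to less than one. Our influences are averaged and their sum may have any size. Under the functional dependence measure of Wu (2005), Wu (2008) treats distribution functions, and Phandoidaen and Richter (2021) treat nonsmooth classes under bracketing and H\"older conditions. Like these two papers and KWX, we separate a predictable part from a martingale part. We are not aware of an earlier $\sqrt{v/n}$ bound for arbitrary VC classes under summable functional dependence.

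Two other ideas are borrowed. The bound on the predictable part combines the type~2 property of VC classes (Pisier, 1984) with the interpolation method of Ivanisvili, van Handel, and Volberg (2020). Within each group of dates we embed the observations in an independent sample, following the coupling idea of Haghtalab, Roughgarden, and Shetty (2021). Block, Rakhlin, and Shetty (2024) give a related comparison of empirical and conditional norms.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} presents \eqref{new} and its lower bound, and Section \ref{sec:phi} treats $\Phi_\alpha$. Section \ref{sec:ext} turns to conditional welfare. All proofs are in the Appendix.

\section{Model and illustrative examples}\label{sec:model}

\subsection{Notation and welfare}

The planner observes $X_0,\dots,X_n$ and acts in period $T=n+1$. The vector $X_t$ contains a treatment $W_t\in\{0,1\}$, an outcome $Y_t$, and covariates. Let $\cF_t=\sigma(X_0,\dots,X_t)$, with $\cF_{-1}$ trivial. We write $Y_t(w)$ for the potential outcome under current treatment $w$ and the realized earlier treatments, so that $Y_t=Y_t(W_t)$.

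Decisions use an $\cF_{t-1}$-measurable policy variable $Z_{t-1}$ with values in a standard Borel space $\cZ$. KWX take $Z_{t-1}=X_{t-1}$. A policy $G\subset\cZ$ treats when $Z_{t-1}\in G$. The feasible policies form a countable class $\cG$ of measurable sets, with VC dimension at most $v$, where $v\ge1$. Define
\[
S_t(G)=Y_t(1)1(Z_{t-1}\in G)+Y_t(0)1(Z_{t-1}\notin G),\qquad \cW_t(G)=\E S_t(G).
\]
Let $G_*$ maximize $\cW_T$ over $\cG$. The regret of $G$ is $R(G)=\cW_T(G_*)-\cW_T(G)$.

\begin{assumption}[Design]\label{a:design}
The potential outcomes lie in $[-M/2,M/2]$. For $1\le t\le n$ and $w\in\{0,1\}$, $Y_t(w)\perp W_t\mid\cF_{t-1}$. The propensity score $e_t=\Pr(W_t=1|\cF_{t-1})$ is known and lies in $[\kappa,1-\kappa]$, where $0<\kappa\le1/2$.
\end{assumption}

\begin{assumption}[Invariance of ordering]\label{a:inv}
There is $c\ge1$ such that $R(G)\le c\,n^{-1}\sum_{t=1}^n[\cW_t(G_*)-\cW_t(G)]$ for all $G\in\cG$.
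\end{assumption}

\begin{assumption}[Shocks]\label{a:shock}
$X_t=g_t(\eps_t,\eps_{t-1},\dots)$ for measurable functions $g_t$ and independent random elements $\eps_i$, $i\in\mathbb Z$.
\end{assumption}

All three conditions are among the hypotheses of Theorem 3.4 of KWX. The T-EWM rule is any measurable choice of
\[
\hat G\in\arg\max_{G\in\cG}\sum_{t=1}^n\Gamma_t1(Z_{t-1}\in G),\qquad
\Gamma_t=\frac{Y_tW_t}{e_t}-\frac{Y_t(1-W_t)}{1-e_t}.
\]
Assumption \ref{a:design} gives
\begin{equation}\label{score}
\E[\Gamma_t|\cF_{t-1}]=\E[Y_t(1)-Y_t(0)|\cF_{t-1}],\qquad |\Gamma_t|\le\frac M{2\kappa},\qquad \E\big[|\Gamma_t|\,\big|\cF_{t-1}\big]\le M.
\end{equation}
Put $\Psi(G)=\sum_{t=1}^n\{\Gamma_t1(Z_{t-1}\in G)-\E[\Gamma_t1(Z_{t-1}\in G)]\}$. By \eqref{score}, Assumption \ref{a:inv}, and the definition of $\hat G$,
\begin{equation}\label{basic}
R(\hat G)\le\frac cn\sup_{G\in\cG}[\Psi(G)-\Psi(G_*)].
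\end{equation}

Throughout, $C$ is a universal constant that may change between lines. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $\|\nu\|=|\nu|(\cZ)$ for the total variation norm of a signed measure.

\subsection{Two measures of dependence}

Let $\cE_t=\sigma(\eps_i:i\le t)$. For a function of the shocks, the superscript $(i)$ means that $\eps_i$ is replaced by an independent copy $\eps_i'$. KWX work with $\tilde S_t(G)=\E[S_t(G)|\cF_{t-2}]-\E S_t(G)$ and
\[
\Phi_\alpha=\sup_{G\in\cG}\ \sup_{q\ge2}\ q^{-\alpha}\sum_{l\ge2}\max_{1\le t\le n}\big\|\tilde S_t(G)-\tilde S_t(G)^{(t-l)}\big\|_q .
\]
We use the same two-step prediction, viewed as a measure on $\cZ$.

\begin{definition}\label{def:theta}
Let $\Gamma_t^+$ and $\Gamma_t^-$ be the positive and negative parts of $\Gamma_t$. Define
\[
\lambda_t^\pm(D)=\E[\Gamma_t^\pm1(Z_{t-1}\in D)|\cE_{t-2}],\qquad
\Delta_{t,l}=\frac1M\sum_\pm\big\|\lambda_t^\pm-(\lambda_t^\pm)^{(t-l)}\big\|.
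\]
For $q=1,2$, set $\delta_q(l)=\max_{1\le t\le n}\|\Delta_{t,l}\|_q$ and $\Theta_q=\sum_{l\ge2}\delta_q(l)$.
\end{definition}

These quantities do not involve the policy class.

\begin{exmp}[Markov dynamics]
Let $X_t=f_t(X_{t-1},\eps_t)$ for all $t$, with transition kernels $P_t$, and let $Z_t$ be a function of $X_t$. The last inequality in \eqref{score} gives
\[
\Delta_{t,l}\le\big\|P_{t-1}(X_{t-2},\cdot)-P_{t-1}(X_{t-2}^{(t-l)},\cdot)\big\|.
\]
If $\|P_t(x,\cdot)-P_t(x',\cdot)\|\le L_0|x-x'|$, then $\Theta_2\le L_0\sum_{l\ge0}\sup_t\|X_t-X_t^{(t-l)}\|_2$. The usual $L_2$ stability condition of Wu (2005) on the series itself is then sufficient.
\end{exmp}

\begin{exmp}[Moving averages]
Let $\eps_t=(\eta_t,U_t)$ be i.i.d.\ with independent components, and let $V_t=a_t+\eta_t+\sum_{j\ge1}\beta_j\eta_{t-j}$ be a vector process with an arbitrary deterministic trend $a_t$. Suppose that $\eta_t$ has finite variance and a density $f$ with $\int|f(x+u)-f(x)|dx\le L_0|u|$. Let $(Z_{t-1},\Gamma_t)$ be any measurable function of $(t,V_{t-1},V_t,U_{t-1},U_t)$.

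Replacing $\eps_{t-l}$ shifts the conditional law of $(V_{t-1},V_t)$ by $(\beta_{l-1}u,\beta_lu)$, where $u=\eta_{t-l}'-\eta_{t-l}$. This moves the law by at most $L_0(|\beta_{l-1}u|+|\beta_lu-\beta_1\beta_{l-1}u|)$ in total variation. Hence
\[
\Theta_2\le\frac{L_0(2+|\beta_1|)}{2\kappa}\,\|\eta_0-\eta_0'\|_2\sum_{j\ge1}|\beta_j|.
\]
Absolutely summable impulse responses suffice. Such processes can fail to be strongly mixing, even with Gaussian shocks (Gorodetskii, 1977).
\end{exmp}

\section{Dependence in total variation}\label{sec:main}

\subsection{Setting}

We first prove a maximal inequality for counts, to which $\Psi$ can be reduced. For $1\le t\le n$, let $\xi_t$ be $\cE_t$-measurable with values in $\cZ\cup\{\partial\}$, where $\partial$ means that no point is recorded. For $D\subset\cZ$, put
\[
N(D)=\sum_{t=1}^n1(\xi_t\in D),\qquad \lambda_t(D)=\Pr(\xi_t\in D|\cE_{t-1}),\qquad \Lambda=\sum_{t=1}^n\lambda_t,
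\]
and define
\[
A_0=\E N(\cZ),\qquad A_1=\sum_{t=1}^n\sum_{i<t}\E\|\lambda_t-\lambda_t^{(i)}\|,\qquad A_2=\sum_{i<n}\E\|\Lambda-\Lambda^{(i)}\|^2.
\]
We write $N-\E N=I+II$, where $I=\Lambda-\E\Lambda$ and $II=N-\Lambda$. Below, $\cD$ is any countable class of measurable sets with VC dimension at most $d$, where $d\ge1$.

\subsection{Bounding I}

Chaining is awkward for $I$, since a set of small probability can still carry much serial dependence. We use instead the following consequence of the ideas of Pisier (1984) and Ivanisvili, van Handel, and Volberg (2020).

\begin{lemma}\label{lem:es}
Let $\psi$ be a random signed measure with bounded norm that is a function of the shocks. Then
\[
\E\sup_{D\in\cD}|\psi(D)-\E\psi(D)|\le C\Big(d\sum_i\E\|\psi-\psi^{(i)}\|^2\Big)^{1/2}.
\]
\end{lemma}

Appendix \ref{p:es} gives a direct proof. Taking $\psi=\Lambda$ bounds $I$ by $C\sqrt{dA_2}$.

\subsection{Bounding II}

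The martingale $II$ can be chained along nonrandom nets. This leaves a remainder consisting of the observations at which a policy differs from its nearest net point. Those observations lie in a set of small predictable mass, but the set depends on the data. The next result limits their number.

\begin{prop}\label{prop:ratio}
We have $\E\sup_{D\in\cD}[N(D)-2\Lambda(D)]\le C\sqrt{d(A_0+A_1)}$.
\end{prop}

The measures $\lambda_t$ need not have densities, and they may be singular with respect to the marginal law of $\xi_t$. Appendix \ref{p:ratio} proves the proposition, and Appendix \ref{p:max} combines it with Lemma \ref{lem:es} to obtain the following inequality.

\begin{theorem}\label{thm:max}
We have $\E\sup_{G\in\cG}|N(G)-\E N(G)|\le C\sqrt{v(A_0+A_1+A_2)}$.
\end{theorem}

\subsection{Regret bound}

\begin{theorem}\label{thm:regret}
Under Assumptions \ref{a:design} to \ref{a:shock}, for every $n\ge1$,
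\[
\E R(\hat G)\le C\,cM\left(\sqrt{\frac{1+\Theta_1}{\kappa}}+\Theta_2\right)\sqrt{\frac vn}.
\]
\end{theorem}

See Appendix \ref{p:regret} for the proof. The rule is unmodified T-EWM, so the planner need not know $\Theta_1$ or $\Theta_2$.

\begin{rem}[Longer horizons]\label{rem:h}
In Definition \ref{def:theta} one may condition on $\cE_{t-h}$, for any $h\ge1$, and sum over $l\ge h$. The bound is then multiplied by $\sqrt h$. This is useful when the policy variable contains several lags.
\end{rem}

For the converse, let $\mathcal P(\theta_1,\theta_2)$ be the set of models that satisfy Assumptions \ref{a:design} to \ref{a:shock} with the given $M$ and $\kappa$, with $c=1$, and with $\Theta_1\le\theta_1$ and $\Theta_2\le\theta_2$. By a \emph{rule} we mean a possibly randomized map from the sample to $\cG$.

\begin{theorem}\label{thm:lower}
Let $\cG$ be any class of VC dimension exactly $v$, and let $\theta_1\ge2$ and $\theta_2\ge0$. For every $n\ge1$ and every rule $\tilde G$,
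\[
\sup_{P\in\mathcal P(\theta_1,\theta_2)}\E_PR(\tilde G)\ge\frac MC\min\left\{1,\Big(\frac1{\sqrt\kappa}+\theta_2\Big)\sqrt{\frac vn}\right\}.
\]
\end{theorem}

The proof, in Appendix \ref{p:lower}, uses only first-order Markov models.

\begin{rem}[Sharpness]
We have $R\le M$, $\Theta_1\le\Theta_2$, and $2\sqrt{\theta_2/\kappa}\le\kappa^{-1/4}(\kappa^{-1/2}+\theta_2)$. The two theorems therefore differ by a factor of at most $C\min\{\sqrt{\theta_1},\kappa^{-1/4}\}$. They give the exact minimax order whenever $\kappa$ is bounded away from zero or $\theta_1$ is bounded.
\end{rem}

\section{Dependence restricted one policy at a time}\label{sec:phi}

We now return to $\Phi_\alpha$. The proof of \eqref{kwx} takes a union bound over a net of policies that is treated as nonrandom. The following primitive condition supplies such a net.

\begin{assumption}[Conditional densities]\label{a:dens}
There are a probability measure $\mu$ on $\cZ$ and a number $L\ge1$ such that $\Pr(Z_{t-1}\in\cdot\,|\cF_{t-2})\le L\mu$ almost surely for $1\le t\le n$.
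\end{assumption}

Neither $\mu$ nor $L$ has to be known, and $L$ will enter only through its logarithm. The assumption holds automatically if $\cZ$ has at most $L$ points.

\begin{theorem}\label{thm:phi}
Let $\alpha\ge0$ and $H=v\log(30nL)$. Under Assumptions \ref{a:design} to \ref{a:shock} and \ref{a:dens},
\[
\E R(\hat G)\le C\,c\left(M\sqrt{\frac H{\kappa n}}+\Phi_\alpha\frac{H^{1/2+\alpha}}{\sqrt n}\right).
\]
Without Assumption \ref{a:dens}, take any $H\ge2$ and any nonrandom map $\pi:\cG\to\cG$ with at most $e^H$ values. The same bound then holds after adding $2c\rho/n$, where $\rho=\E\sup_G\sum_t|\Gamma_t|1(Z_{t-1}\in G\sd\pi G)$.
\end{theorem}

The proof in Appendix \ref{p:phi} applies a standard moment inequality, as in Wu and Wu (2016). The next result shows that the rate obtained in this way cannot be improved by any method.

\begin{theorem}\label{thm:philower}
Let $\alpha\in\{1/2,1\}$ and $0<\phi\le M$. Consider first-order Markov models that satisfy Assumptions \ref{a:design} to \ref{a:shock} with $e_t=1/2$, $c=1$, and $\Phi_\alpha\le\phi$.

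(i) There is a universal $n_0$ with the following property. For $n\ge n_0$ and $1\le v\le n^{1/8}$, there is a class $\cG$ of VC dimension at most $v$ for which every rule has expected regret at least
\[
\frac{\phi}{C}\,\frac{(v\log n)^{1/2+\alpha}}{\sqrt n}
\]
in some such model satisfying Assumption \ref{a:dens} with $L=n$.

(ii) Let $\cG=\{(-\infty,z]:z\in\mathbb Q\}$. For every $n\ge1$, every rule has expected regret at least $M/32$ in some such model.
\end{theorem}

Appendix \ref{p:philower} contains the constructions. For fixed $M$, $\kappa$, and $\phi$, and in the range of part (i), the worst-case minimax rate is thus $v\log T/\sqrt T$ in the sub-Gaussian case and $(v\log T)^{3/2}/\sqrt T$ in the sub-exponential case. Part (ii) shows that finite VC dimension and a bound on $\Phi_\alpha$ do not by themselves yield \eqref{kwx}. The high-level conditions of KWX must be read as a further restriction on the process, such as the existence of a good nonrandom net.

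\section{Extension to conditional welfare}\label{sec:ext}

Under correct specification, Lemma 3.1 of KWX bounds the regret at a given state by $R(G)/\underline p$. Here $\underline p$ is a lower bound on the probability of the states with at least as much regret. Dividing our upper bounds by $\underline p$ therefore sharpens their Theorem 3.5 as well.

Neither correct specification nor $\underline p$ is needed if we average over the history that the planner actually faces. Write $\cW_T(G|\cF_{T-1})=\E[S_T(G)|\cF_{T-1}]$, and let $\hat G_m$ be the T-EWM rule computed from periods $1,\dots,m$.

\begin{prop}\label{prop:cond}
Let $1\le m\le T-2$. Suppose that Assumptions \ref{a:design} and \ref{a:shock} hold through period $T$, and compute $\delta_q(l)$ over $1\le t\le T$. Suppose that Assumption \ref{a:inv} holds for the average over periods $1,\dots,m$. Then
\begin{multline*}
\E\big[\cW_T(G_*|\cF_{T-1})-\cW_T(\hat G_m|\cF_{T-1})\big]\\
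\le C\,cM\left(\sqrt{\frac{1+\Theta_1}\kappa}+\Theta_2\right)\sqrt{\frac vm}+CM\Big(v\sum_{l\ge T-m}\delta_2(l)^2\Big)^{1/2}.
\end{multline*}
\end{prop}

The proof is in Appendix \ref{p:cond}. If $\delta_2$ has a nonincreasing majorant with sum $\bar\Theta$, the last sum is at most $\bar\Theta^2/(T-m-1)$. The choice $m=\lfloor T/2\rfloor$ then gives the rate $\sqrt{v/T}$, although the rule and the state at which it is applied come from the same history.

\section{Conclusion}

T-EWM attains the cross-sectional rate $\sqrt{v/T}$ on every VC class when shocks have summable effects on the predictive distribution. If their effects are controlled only for each policy separately, additional powers of $v$ and $\log T$ are unavoidable, and we have identified those powers. We have assumed known propensity scores throughout. The exact minimax order when overlap vanishes and $\Theta_1$ diverges at the same time remains open.

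\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Block, A., A. Rakhlin, and A. Shetty (2024). On the performance of empirical risk minimization with smoothed data. \emph{Conference on Learning Theory}.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, Z., Y. Liang, and X. Wang (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.
\item Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\item Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences. \emph{Theory of Probability and Its Applications} 22, 411--413.
\item Haghtalab, N., T. Roughgarden, and A. Shetty (2021). Smoothed analysis with adaptive adversaries. \emph{IEEE Symposium on Foundations of Computer Science}.
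\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 217--232.
\item Ivanisvili, P., R. van Handel, and A. Volberg (2020). Rademacher type and Enflo type coincide. \emph{Annals of Mathematics} 192, 665--678.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Kitagawa, T., W. Wang, and M. Xu (2022). Policy choice in time series by empirical welfare maximization. arXiv:2205.03970, revised version.
\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
\item Phandoidaen, N. and S. Richter (2021). Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512.
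\item Pisier, G. (1984). Remarques sur les classes de Vapnik--\v Cervonenkis. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 20, 287--298.
\item Rakhlin, A., K. Sridharan, and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields} 161, 111--153.
\item Rio, E. (1998). Processus empiriques absolument r\'eguliers et entropie universelle. \emph{Probability Theory and Related Fields} 111, 585--608.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability} 22, 146--163.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\item Wu, W. B. (2008). Empirical processes of stationary sequences. \emph{Statistica Sinica} 18, 313--333.
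\item Wu, W. B. and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electronic Journal of Statistics} 10, 352--379.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 94--116.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Preliminary facts}

For Lemma \ref{lem:es}, Lemma \ref{lem:dom}, Proposition \ref{prop:ratio}, and Theorem \ref{thm:max}, monotone convergence allows us to assume that the class is finite. We then replace each point of $\cZ$ by its atom in the partition generated by the class. This preserves inequalities between measures and does not increase total variation norms. In those four proofs we therefore take $\cZ$ to be finite.

We use three facts. Dudley's entropy bound, symmetrization, and the sub-Gaussian maximal inequality can be found in Boucheron, Lugosi, and Massart (2013).

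\begin{itemize}
\item[(F1)] For a probability measure $Q$ and $0<u\le1$, there is a map $\pi:\cD\to\cD$ with $Q(D\sd\pi D)\le u$ for all $D$ that takes at most $e(d+1)(2e/u)^d\le(30/u)^d$ values (Haussler, 1995).

\item[(F2)] By Sauer's lemma, $\cD$ has at most $[e(1+k/d)]^d$ traces on $k$ points. The class of symmetric differences has at most the square of this number. Its VC dimension is at most $10d$, because $(11e)^2<2^{10}$.

\item[(F3)] Let $\xi_t$ be adapted to any filtration, with conditional laws $\lambda_t$ on $\cZ$. For a bounded nonrandom $f$ with $f(\partial)=0$, the conditional mean of $e^{f(\xi_t)}$ is $1+\lambda_t(e^f-1)$. Hence $\E\exp\{N(f)-\Lambda(e^f-1)\}\le1$. Also, if $\E e^{V_j}\le1$ for $j=1,\dots,k$, then $\E\max_jV_j\le\log k$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:es}}\label{p:es}

Write $|\nu|_\cD=\max_{D\in\cD}|\nu(D)|$. Take finitely many nonrandom signed measures $\nu_i$, not all zero. Let $s^2=\sum_i\|\nu_i\|^2$ and $Q=s^{-2}\sum_i\|\nu_i\|\,|\nu_i|$. Then $Q$ is a probability measure, and
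\[
\sum_i[\nu_i(D)-\nu_i(D')]^2\le s^2Q(D\sd D').
\]
For independent fair signs $r_i$, Dudley's bound on $\cD\cup\{\emptyset\}$ and (F1) give $\E|\sum_ir_i\nu_i|_\cD\le Cs\sqrt d$. By symmetrization and Jensen's inequality, any independent centered variables $\eta_i$ satisfy
\begin{equation}\label{type}
\E\Big|\sum_i\eta_i\nu_i\Big|_\cD\le C\Big(d\sum_i\E\eta_i^2\,\|\nu_i\|^2\Big)^{1/2}.
\end{equation}

Suppose first that $\psi$ depends on finitely many shocks. Let $b_i$ be independent Bernoulli($u$) variables, independent of $(\eps,\eps')$. Set $(x_i,y_i)=(\eps_i,\eps_i')$ if $b_i=1$, and $(x_i,y_i)=(\eps_i',\eps_i)$ otherwise. Then $(x,y)$ has the law of $(\eps,\eps')$ and is independent of $b$.

The polynomial $F(u)=\E[\psi(x)|\eps]$ satisfies $F(0)=\E\psi$, $F(1)=\psi$, and $F'(u)=\sum_i\E[\chi_i|\eps]$. Here $\chi_i$ is the value of $\psi(x)$ at $b_i=1$ minus its value at $b_i=0$, which does not depend on $b_i$. Define
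\[
\nu_i=\psi(x)-\psi(x\text{ with $x_i$ replaced by $y_i$})=(2b_i-1)\chi_i,\qquad \eta_i=\frac{b_i-u}{2u(1-u)}.
\]
Since $\E[\eta_i(2b_i-1)]=1$, we have $F'(u)=\E[\sum_i\eta_i\nu_i|\eps]$. The $\nu_i$ are functions of $(x,y)$, and the $\eta_i$ are centered with variance $1/[4u(1-u)]$. Applying \eqref{type} given $(x,y)$ yields
\[
\E|F'(u)|_\cD\le\frac C{\sqrt{u(1-u)}}\Big(d\sum_i\E\|\psi-\psi^{(i)}\|^2\Big)^{1/2}.
\]
Integration over $0<u<1$ proves the claim in this case.

In general, apply this case to the conditional means of $\psi$ given increasing finite sets of shocks. They converge to $\psi$ in $L_1$, and by Jensen's inequality conditioning does not increase $\E\|\psi-\psi^{(i)}\|^2$. \qed

\subsection{Proof of Proposition \ref{prop:ratio}}\label{p:ratio}

We begin with the case in which the conditional laws have nonrandom upper bounds.

\begin{lemma}\label{lem:dom}
Let $\xi_t$ be adapted to any filtration, with conditional laws $\lambda_t\le\nu_t$ on $\cZ$, where the $\nu_t$ are nonrandom finite measures. With $m=\sum_t\nu_t(\cZ)$,
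\[
\E\sup_{D\in\cD}[N(D)-2\Lambda(D)]\le Cd\log(e+m/d).
\]
\end{lemma}

\begin{proof}
Let $\nu=\sum_t\nu_t$. By (F1) there is a map $\pi$ with $\nu(D\sd\pi D)\le d$ and at most $[30(1+m/d)]^d$ values. Then
\[
N(D)-2\Lambda(D)\le[N(\pi D)-2\Lambda(\pi D)]+N(D\sd\pi D)+2d.
\]
By (F3) and $e-1\le2$, the expected maximum of the bracket is at most $d\log[30(1+m/d)]$. It remains to bound $\E\max_{B\in\cB}N(B)$, where $\cB=\{D\sd\pi D:D\in\cD\}$.

For each $t$, construct a point process $\Pi_t$ using fresh randomness. Put $p=\lambda_t(\cZ)\le1$. If $\xi_t\ne\partial$, keep it with probability $(1-e^{-p})/p\ge1/2$. If it is kept, add $K-1$ independent points with law $\lambda_t/p$, where $K$ is Poisson($p$) conditioned to be positive. Given the past, including earlier auxiliary draws, the result is a Poisson process with intensity $\lambda_t$. In all cases, add a conditionally independent Poisson process with intensity $\nu_t-\lambda_t$.

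The conditional law of $\Pi_t$ is now Poisson with the nonrandom intensity $\nu_t$. Hence $\Pi=\sum_t\Pi_t$ is Poisson with intensity $\nu$. Its conditional mean given the original variables is at least $N/2$. Jensen's inequality gives
\[
\E\max_{B\in\cB}N(B)\le2s,\qquad s:=\E\max_{B\in\cB}\Pi(B)<\infty.
\]

Let $\Pi'$ be an independent copy of $\Pi$. Since $\nu(B)\le d$ on $\cB$, we have $s\le d+\E\max_B(\Pi-\Pi')(B)$. Given $\Pi+\Pi'$, the difference attaches independent fair signs to the points. By (F2) and concavity, the expected logarithm of the number of traces of $\cB$ on these points is at most $\ell=2d\log[e(1+2m/d)]$. The sub-Gaussian maximal inequality and the Cauchy--Schwarz inequality give
\[
s\le d+\big(2\ell\,\E\max_B(\Pi+\Pi')(B)\big)^{1/2}\le d+2\sqrt{s\ell}.
\]
Thus $s\le2d+4\ell$.
\end{proof}

To prove the proposition, let $A=A_0+A_1$, which we may assume finite. If $A\le d$, the left-hand side is at most $A_0\le\sqrt{dA}$. Otherwise, let $J$ be the smallest integer with $4^J\ge A/d$, so that $\sqrt{A/d}\le2^J\le2\sqrt{A/d}$.

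\paragraph{Step (i). Nested groups.}
Give the dates $1,\dots,n$ independent uniform binary strings of length $J$, independent of the shocks. For $0\le j\le J$, the first $j$ digits divide the dates into $2^j$ groups, some possibly empty. Let $I_j(t)$ be the group containing $t$. For fixed strings, define
\[
\lambda_{t,j}=\E[\lambda_t\mid\eps_i:i\notin I_j(t)],\qquad \lambda_{t,-1}=0,\qquad \nu_{t,j}=(\lambda_{t,j}-\lambda_{t,j-1})_+ .
\]
These measures are $\cE_{t-1}$-measurable. Because the groups are nested, $\nu_{t,j}$ depends only on shocks outside $I_j(t)$.

By Jensen's inequality and replacement of one shock at a time,
\[
\E\|\lambda_t-\lambda_{t,j}\|\le\sum_{i\in I_j(t),\,i<t}\E\|\lambda_t-\lambda_t^{(i)}\|.
\]
Each $i<t$ belongs to $I_j(t)$ with probability at most $2^{-j}$. Averaging over the strings gives
\begin{equation}\label{mass}
\sum_t\E\|\lambda_t-\lambda_{t,j}\|\le2^{-j}A_1,\qquad \sum_t\E\nu_{t,j}(\cZ)\le3\cdot2^{-j}A.
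\end{equation}
For $j\ge1$, the second bound follows from the first by the triangle inequality. For $j=0$, its left-hand side equals $A_0$.

\paragraph{Step (ii). Layers.}
Taking maxima and minima pointwise, set
\[
\rho_{t,j}=\Big(\lambda_t\wedge\max_{-1\le k\le j}\lambda_{t,k}\Big)-\Big(\lambda_t\wedge\max_{-1\le k<j}\lambda_{t,k}\Big).
\]
Then
\[
0\le\rho_{t,j}\le\nu_{t,j},\qquad 0\le\lambda_t-\sum_{j=0}^J\rho_{t,j}\le(\lambda_t-\lambda_{t,J})_+ .
\]
When $\xi_t=z\in\cZ$, use an independent uniform variable $U_t$ to assign this point to layer $j$ with probability $\rho_{t,j}(z)/\lambda_t(z)$. With the remaining probability, leave it unassigned. By \eqref{mass}, the number $N_*$ of unassigned points has mean at most $2^{-J}A_1\le\sqrt{dA}$.

For a group $I$ at level $j$, let $N_{I,j}$ count the points of layer $j$ whose dates lie in $I$. For every $D$,
\begin{equation}\label{layers}
N(D)-2\Lambda(D)\le N_*+\sum_{j=0}^J\sum_I\Big[N_{I,j}(D)-2\sum_{t\in I}\rho_{t,j}(D)\Big].
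\end{equation}

\paragraph{Step (iii). One layer in one group.}
Fix the strings, $j$, and $I$, and consider the filtration
\[
\cH_t=\sigma(\eps_i:i\notin I)\vee\sigma(\eps_s,U_s:s\in I,\ s\le t).
\]
For $t\in I$, the field $\cH_{t-1}$ contains $\cE_{t-1}$ and is independent of $(\eps_t,U_t)$. The layer-$j$ point of date $t$ is a function of $(\eps_i)_{i\le t}$ and $U_t$, so its conditional law given $\cH_{t-1}$ is $\rho_{t,j}$. The upper bound $\nu_{t,j}$ is $\cH_0$-measurable.

Lemma \ref{lem:dom} therefore applies conditionally on $\cH_0$. It bounds the expected maximum of the corresponding bracket in \eqref{layers} by
\[
Cd\,\E\log\Big(e+d^{-1}\sum_{t\in I}\nu_{t,j}(\cZ)\Big).
\]
Sum over the $2^j$ groups and average over the strings. By concavity and \eqref{mass}, level $j$ contributes at most $Cd\,2^j\log(e+3\cdot4^{J-j})$. The sum over $0\le j\le J$ is at most $Cd\,2^J\le C\sqrt{dA}$. \qed

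\subsection{Proof of Theorem \ref{thm:max}}\label{p:max}

Put $A=A_0+A_1+A_2$, $r=\sqrt{vA}$, and $\bar\Lambda=\E\Lambda=\E N$. If $A\le v$, the left-hand side is at most $2A_0\le2r$. Assume $v<A<\infty$.

Let $\cD$ consist of the symmetric differences of pairs in $\cG\cup\{\emptyset\}$. It contains $\cG$ and has VC dimension at most $20v$. Lemma \ref{lem:es} shows that
\[
V=\max_{D\in\cD}|\Lambda(D)-\bar\Lambda(D)|
\]
satisfies $\E V\le Cr$. This bounds $I$.

For $II$, let $K$ be the smallest integer with $2^K\ge\sqrt{A/v}$, so that $r/2\le2^{-K}A\le r$. Set $\pi_0G=\emptyset$. For $1\le k\le K$, (F1) provides a nonrandom map $\pi_k:\cG\to\cG$ with at most $(30\cdot2^k)^v$ values and $\bar\Lambda(G\sd\pi_kG)\le2^{-k}A$. The last inequality also holds for $k=0$.

There are at most $(30\cdot2^k)^{2v}$ links $f=1_{\pi_kG}-1_{\pi_{k-1}G}$ at level $k$, and each satisfies $\Lambda(|f|)\le3\cdot2^{-k}A+V$. Apply (F3) to $\pm\eta f$ with $0<\eta\le1$, using $e^x-1\le x+x^2$ for $|x|\le1$. Since $\E V\le C2^{-k}A$, we obtain
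\[
\E\max_f|N(f)-\Lambda(f)|\le C\Big(\frac{vk}\eta+\eta2^{-k}A\Big).
\]
The choice $\eta=2^{k/2-1}\sqrt{v/A}\le1$ makes this at most $Ck2^{-k/2}r$. The sum over $k$ is at most $Cr$.

Finally, let $D=G\sd\pi_KG$. Then $\Lambda(D)\le r+V$, and
\[
|(N-\Lambda)(G)-(N-\Lambda)(\pi_KG)|\le N(D)+\Lambda(D)\le[N(D)-2\Lambda(D)]+3(r+V).
\]
By Proposition \ref{prop:ratio}, the expected maximum of the right-hand side is at most $Cr$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}\label{p:regret}

We treat the general horizon $h$ of Remark \ref{rem:h}; the theorem is the case $h=2$. Fix a sign and put $w_t=2\kappa\Gamma_t^\pm/M$. By \eqref{score}, $0\le w_t\le1$ and $\E w_t\le2\kappa$. With independent uniform variables $U_t$, set $\xi_t=Z_{t-1}$ if $U_t\le w_t$, and $\xi_t=\partial$ otherwise. Given the shocks, $1(\xi_t\in G)$ has mean $w_t1(Z_{t-1}\in G)$. By Jensen's inequality it suffices to bound the centered counts.

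Fix a residue class modulo $h$, with sample dates $t_1<\dots<t_{n'}$, and extend $t_s$ in steps of $h$ to $s\le0$. Treat the shocks dated $t_s-h+1,\dots,t_s$, together with $U_{t_s}$, as a single shock with index $s$. The law of $\xi_{t_s}$ on $\cZ$, given the earlier blocks, is $(2\kappa/M)\lambda_{t_s}^\pm$.

Replace block $s-j$, where $j\ge1$, one coordinate at a time. The resulting change in this law has a total variation norm whose $L_q$ norm is at most $2\kappa b_q(j)$, where
\[
b_q(j)=\sum_{l=jh}^{jh+h-1}\delta_q(l),\qquad \sum_{j\ge1}b_q(j)=\Theta_q.
\]
Set $b_q(j)=0$ for $j\le0$. Then $A_0\le2\kappa n'$ and $A_1\le2\kappa n'\Theta_1$. By Minkowski's inequality,
\[
A_2\le4\kappa^2\sum_i\Big(\sum_{s=1}^{n'}b_2(s-i)\Big)^2\le4\kappa^2n'\Theta_2^2.
\]
Apply Theorem \ref{thm:max}, multiply by $M/(2\kappa)$, and add over the two signs and the residue classes. Since $\sum\sqrt{n'}\le\sqrt{hn}$,
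\[
\E\sup_{G\in\cG}|\Psi(G)|\le CM\sqrt{hvn}\left(\sqrt{\frac{1+\Theta_1}\kappa}+\Theta_2\right).
\]
The result follows from \eqref{basic}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{p:lower}

We use Assouad's method. Let $\cG$ shatter $z_1,\dots,z_v$. For $\omega\in\{-1,1\}^v$ and $0<\gamma\le1/2$, let $Q_\omega$ be the law of a pair $(Z,s)$ in which $Z$ is uniform on these points and $s\in\{-1,1\}$ has mean $\gamma\omega_j$ given $Z=z_j$. In both families below, $Y_0=0$ and $Y_t(0)=0$.

\emph{Family 1.} The pairs $(Z_{t-1},s_t)$ are i.i.d.\ with law $Q_\omega$, with $Z_{t-1}$ drawn at date $t-1$ and $s_t$ at date $t$. Treatments are independent Bernoulli($\kappa$), $Y_t(1)=Ms_t/2$, and $X_t=(W_t,Y_t,Z_t)$. The measures $\lambda_t^\pm$ are nonrandom, so $\Theta_1=\Theta_2=0$. The expected number of observed signs is $m=\kappa n$.

\emph{Family 2.} Suppose $\theta_2\ge3$, and put $p=8/\theta_2^2$. Each shock contains, independently, a Bernoulli($p$) renewal indicator, a draw from $Q_\omega$, and a fair treatment. Let $(Z_t,s_t)$ be the draw at the latest renewal date $i\le t$, $i\in\mathbb Z$. Set $Y_t(1)=Ms_{t-1}/2$ and $X_t=(W_t,Y_t,Z_t,s_t)$. The expected number of observed draws is $m=1+np$.

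In Family 2 the measure $\lambda_t^++\lambda_t^-$ has mass $M/2$, so $\Delta_{t,l}\le1$. Moreover, $\Delta_{t,l}=0$ unless $\eps_{t-l}$ or its copy is a renewal and there is no renewal at dates $t-l+1,\dots,t-2$. Thus $\delta_q(l)\le[2p(1-p)^{l-2}]^{1/q}$, which gives $\Theta_1\le2$ and $\Theta_2\le\sqrt{8/p}=\theta_2$.

In both families $\cW_t$ does not depend on $t$, so $c=1$, and
\[
R(G)=\frac{M\gamma}{2v}\,\#\{j:1(z_j\in G)\ne1(\omega_j=1)\}.
\]
Take $\gamma=\frac12\min\{1,\sqrt{v/m}\}$. If two values of $\omega$ differ in one coordinate, the Kullback--Leibler divergence between the sample laws is at most
\[
\frac mv\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{8m\gamma^2}{3v}\le\frac23.
\]
By Pinsker's inequality, the probability of any event differs by less than $2/3$ under the two laws. Under the uniform prior on $\omega$, every rule therefore errs at each $z_j$ with probability at least $1/6$. Its average regret is at least $M\gamma/12$.

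Family 1 gives the lower bound $(M/C)\min\{1,\sqrt{v/(\kappa n)}\}$, which suffices when $\theta_2<3$. Family 2 gives $(M/C)\min\{1,\theta_2\sqrt{v/n}\}$. The larger of the two proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:phi}}\label{p:phi}

Since $R\le M$, we may assume $H\le\kappa n$. We prove the second statement first. We have $\E\sup_G|\Psi(G)-\Psi(\pi G)|\le2\rho$. By \eqref{basic}, it remains to consider the class $\cG_0=\pi(\cG)\cup\{G_*\}$, which has at most $2e^H$ members.

For $G\in\cG_0$, let $f=1_G-1_{G_*}$ and $d_t=\Gamma_tf(Z_{t-1})-\E[\Gamma_tf(Z_{t-1})|\cF_{t-2}]$. By \eqref{score},
\[
\Psi(G)-\Psi(G_*)=\sum_td_t+\sum_t[\tilde S_t(G)-\tilde S_t(G_*)].
\]
Along the even dates, and along the odd dates, the $d_t$ are martingale differences with $|d_t|\le M/\kappa$ and conditional variance at most $M^2/\kappa$. Each of these two sums has log moment generating function at most $\eta^2nM^2/\kappa$ for $0<\eta\le\kappa/M$. Taking $\eta=\sqrt{\kappa H/n}/M$ gives
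\[
\E\max_{G\in\cG_0}\sum_td_t\le CM\sqrt{nH/\kappa}.
\]

Next let $\mathsf P_i=\E[\cdot|\cE_i]-\E[\cdot|\cE_{i-1}]$. Then $\tilde S_t(G)=\sum_{l\ge2}\mathsf P_{t-l}\tilde S_t(G)$ and
\[
\mathsf P_{t-l}\tilde S_t(G)=\E\big[\tilde S_t(G)-\tilde S_t(G)^{(t-l)}\big|\cE_{t-l}\big].
\]
For fixed $l$, these terms are martingale differences in $t$. Rio (2009) shows that martingale differences $u_t$ satisfy $\|\sum u_t\|_q^2\le(q-1)\sum\|u_t\|_q^2$ for $q\ge2$. Summing over $l$ gives $\|\sum_t\tilde S_t(G)\|_q\le\sqrt n\,\Phi_\alpha q^{1/2+\alpha}$. With $q=H$,
\[
\E\max_{G\in\cG_0}\Big|\sum_t\tilde S_t(G)\Big|\le(2e^H)^{1/H}\sqrt n\,\Phi_\alpha H^{1/2+\alpha}.
\]
This proves the second statement.

Under Assumption \ref{a:dens}, choose $\pi$ by (F1) with $Q=\mu$ and $u=1/(nL)$. It has at most $e^H$ values. Apply Lemma \ref{lem:dom} to $\xi_t=Z_{t-1}$, $\nu_t=L\mu$, and the sets $G\sd\pi G$. These sets have VC dimension at most $10v$ and $\Lambda$-mass at most one. Hence $\rho\le CMH/\kappa\le CM\sqrt{nH/\kappa}$, and the first statement follows. \qed

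\subsection{Proof of Theorem \ref{thm:philower}}\label{p:philower}

\paragraph{Step (i). A parameter that looks like noise.}
Let $\mathcal C$ be a class of subsets of a finite set $\cJ$. Let $\zeta$ be a random signed measure on $\cJ$ that is a function of $\eps_{-n},\dots,\eps_{-1}$, takes finitely many values, and satisfies $\E\zeta=0$ and $\|\zeta\|\le1/2$. A model is indexed by $b\in\{1,2\}$ and a possible value $\zeta_0$ of $\zeta$. It sets $\zeta_b=\zeta_0$ and $\zeta_{3-b}=\zeta$.

At each date $t\ge0$, use $\eps_t$ to draw a fair treatment $W_t$, a fair sign $s_t$, and a location $B_t$, independently given the past. The location equals $(a,j)\in\{1,2\}\times\cJ$ with probability $|\zeta_a(j)|$, and equals a null value otherwise. Let
\[
\tau_t=Ms_{t-1}\operatorname{sign}\zeta_a(j)\quad\text{if }B_{t-1}=(a,j),
\]
and let $\tau_t=0$ at the null value. Put
\[
Z_t=(B_t,s_t),\qquad Y_t(w)=(w-\tfrac12)\tau_t,\qquad X_t=(W_t,Y_t,Z_t,\zeta_1,\zeta_2),
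\]
with $Y_0=0$. This is a Markov model satisfying Assumptions \ref{a:design} and \ref{a:shock}.

The policies are $G_{a,F}=\{a\}\times F\times\{1\}$, for $a\in\{1,2\}$ and $F\in\mathcal C$. Since $\E[S_t(G_{a,F})|\zeta_1,\zeta_2]=M\zeta_a(F)/2$, we have
\[
\cW_t(G_{a,F})=\tfrac M2\zeta_0(F)1(a=b),\qquad \tilde S_t(G_{a,F})=\tfrac M2\zeta(F)1(a\ne b)\quad(t\ge2),
\]
and $\tilde S_1=0$. Assumption \ref{a:inv} holds with $c=1$. At most $2n$ lags contribute to $\Phi_\alpha$, so
\begin{equation}\label{phibound}
\Phi_\alpha\le nM\sup_{q\ge2}\max_{i,F}q^{-\alpha}\|\zeta(F)-\zeta^{(i)}(F)\|_q.
\end{equation}

Draw $b$ uniformly, and draw $\zeta_0$ independently from the law of $\zeta$. Under this prior, $\zeta_1$ and $\zeta_2$ are i.i.d., and $b$ is independent of the sample. Write $m_a=\max\{0,\max_F\zeta_a(F)\}$. The best policy has average welfare $\frac M4\E(m_1+m_2)$. Any rule selects $a=b$ with conditional probability $1/2$, so its average welfare is at most $\frac M4\E\max(m_1,m_2)$. In some model its expected regret is therefore at least
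\begin{equation}\label{bayes}
\tfrac M4\,\E\min(m_1,m_2).
\end{equation}

\paragraph{Step (ii). Proof of part (i).}
Put $k=1+2\alpha\in\{2,3\}$, $K=\lfloor n^{1/16}\rfloor$, $u=\sqrt{\log K}$, and $\ell=\lfloor n/v\rfloor$. Statements about large $n$ below are uniform in $v\le n^{1/8}$.

Choose disjoint sets $I_1,\dots,I_v$ of $\ell$ dates each in $\{-n,\dots,-1\}$. Let each shock $\eps_i$ contain independent fair signs $r_{i,1},\dots,r_{i,K}$. For $1\le p\le v$ and $1\le j\le K$, let $g(p,j)$ be $\ell^{-1/2}\sum_{i\in I_p}r_{i,j}$ clipped to $[-u,u]$. These variables are independent and symmetric.

Let $\cJ$ be the set of $k$-tuples of pairs $(p,j)$, and let $g^{\otimes k}$ assign to a tuple the product of its $k$ values of $g$. For a constant $0<\sigma\le n^{-1/2}$ chosen below, define
\[
\zeta=\sigma v^{-k/2}\big(g^{\otimes k}-\E g^{\otimes k}\big).
\]
For a map $f:\{1,\dots,v\}\to\{1,\dots,K\}$, let $F_f$ be the set of tuples whose entries all lie on the graph of $f$. These sets form $\mathcal C$, and
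\[
\zeta(F_f)=\sigma(Q_f^k-\E Q_f^k),\qquad Q_f=v^{-1/2}\sum_{p=1}^vg(p,f(p)).
\]

For large $n$, we have $\|\zeta\|\le2\sigma(\sqrt vKu)^k\le2n^{-1/8}u^3\le1/2$. The policy variable takes at most $4(vK)^3+2\le n$ values, so Assumption \ref{a:dens} holds with $L=n$.

To bound the VC dimension, consider a shattered set with at least two elements. It lies inside one policy, so its tuples use at most $v$ distinct pairs. For each of its tuples, some policy excludes that tuple and contains all the others. Each tuple thus has an entry used by no other, and the set has at most $v$ elements.

We next bound $\Phi_\alpha$. Clipping a symmetric variable does not increase its moment generating function. Hence $\E e^{xQ_f}\le e^{x^2/2}$, and $\|Q_f\|_q\le C\sqrt q$. Replacing one shock changes $Q_f$ by at most $2/\sqrt{v\ell}\le3/\sqrt n$. It follows that
\[
\big\|Q_f^k-(Q_f^{(i)})^k\big\|_q\le\frac{6k}{\sqrt n}\big\||Q_f|^{k-1}\big\|_q\le\frac{C_1q^\alpha}{\sqrt n}
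\]
for a universal $C_1\ge1$. With $\sigma=\phi/(C_1M\sqrt n)$, inequality \eqref{phibound} gives $\Phi_\alpha\le\phi$.

Finally, the Berry--Esseen theorem and the normal tail bound give, for large $n$,
\[
\Pr(g(p,j)=u)\ge\frac{K^{-1/2}}{Cu}-C\ell^{-1/2}\ge K^{-3/4}.
\]
With probability at least $1-v\exp(-K^{1/4})\ge1/2$, every $p$ has some $j$ with $g(p,j)=u$. On this event $Q_f=\sqrt{v\log K}$ for some $f$. Since $\E Q_f^2\le1$ and $\E Q_f^3=0$, the quantity \eqref{bayes} is at least
\[
\frac{M\sigma}{16}\big[(v\log K)^{k/2}-1\big]\ge\frac\phi C\,\frac{(v\log n)^{1/2+\alpha}}{\sqrt n}.
\]

\paragraph{Step (iii). Proof of part (ii).}
Let $\cJ=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal C$ be the singletons. Let $U$ be a function of $\eps_{-1}$ that is uniform on $\cJ$, and set $\zeta(j)=[1(U=j)-1/K]/4$. Then $m_1,m_2\ge1/8$, so \eqref{bayes} is at least $M/32$. By \eqref{phibound},
\[
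\Phi_\alpha\le nM\sup_{q\ge2}q^{-\alpha}(2/K)^{1/q}.
\]
Because $\alpha>0$, this is below $\phi$ for large $K$.

To pass to thresholds, place the values $(a,j,s)$ at consecutive integers, with $(a,j,1)$ immediately before $(a,j,-1)$ and the null values last. The contributions of a complete pair cancel. Given $(\zeta_1,\zeta_2)$, a threshold rule that ends at $(a,j,1)$ thus has the same expected outcome as $G_{a,\{j\}}$, and every other threshold rule has expected outcome zero. Both \eqref{phibound} and \eqref{bayes} remain valid. \qed

\subsection{Proof of Proposition \ref{prop:cond}}\label{p:cond}

Let $\psi=\E[\lambda_T^+-\lambda_T^-|\cE_m]$ and $\bar\psi=\E\psi$. Since $m\le T-2$, we have $\psi(G)=\E[\Gamma_T1(Z_{T-1}\in G)|\cE_m]$. By \eqref{score}, $\bar\psi(G)=\cW_T(G)-\cW_T(\emptyset)$.

The rule $\hat G_m$ is measurable with respect to both $\cF_{T-1}$ and $\cE_m$. The left-hand side of the proposition therefore equals
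\[
\E[\psi(G_*)-\psi(\hat G_m)]=\E R(\hat G_m)+\E[\bar\psi(\hat G_m)-\psi(\hat G_m)].
\]
Theorem \ref{thm:regret}, applied to the first $m$ periods, bounds the first term. By Jensen's inequality, $\E\|\psi-\psi^{(i)}\|^2\le M^2\delta_2(T-i)^2$ for $i\le m$, and later shocks do not affect $\psi$. Lemma \ref{lem:es} then bounds the second term. \qed

\end{document}
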